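\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\title{Global minimization of multihomogeneous residuals\\ by a randomized higher-order algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order methods for composite minimization can be applied to the largest residual of a nonlinear system, but their nonconvex theory only guarantees stationarity. We study global minimization for complex multihomogeneous polynomial systems whose degrees satisfy Hall's condition. This is exactly the condition under which every system with those degrees has a zero. We show that the largest residual then has no spurious local minima, although the sum of squares may have some. Nevertheless, majorization-minimization methods of any fixed order can need exponentially many iterations. Our main result is a randomized higher-order algorithm which, for every such system with coefficients in $\mathbb{Q}(\mathrm{i})$, returns a point of residual at most $\epsilon$. Its expected bit complexity is polynomial in the input length, the dimension, the degrees and $\log(1/\epsilon)$. No condition number enters the bound. In particular, for quantum SAT with a system of distinct representatives, a product state of exponentially small energy can be found in expected polynomial time.
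\end{abstract}

\section{Introduction}

The subject of this paper is the min-max formulation of a system of polynomial equations:
\begin{equation}\label{eq:pb}
\min_{z\in X} f(z):=\max_{i=1:m}|F_i(z)|,\qquad
X=\{(z_1,\dots,z_r):\ z_b\in\C^{n_b+1},\ \norm{z_b}_2=1\}.
\end{equation}
Each polynomial $F_i$ is homogeneous of degree $d_{ib}\ge0$ in the block $z_b$. We assume $n_b\geq1$ and put $n=n_1+\dots+n_r$. With one block, this is the setting of Smale's 17th problem. With many blocks, it includes polynomial systems with prescribed degrees in each variable, the search for rank-one tensors in a linear subspace, and the search for product solutions of quantum satisfiability.

Problem \eqref{eq:pb} is a composite problem, of the kind treated by prox-linear methods \cite{DP,BCP} and their higher-order versions \cite{DN,NN}. The GCHO algorithm of Nabou and Necoara \cite{NN} replaces each $|F_i|^2$ by an upper model of order $p$, whose error is at least $R_p\norm{z-z^k}_2^{p+1}/(p+1)!$ for some $R_p>0$, and then decreases the maximum of the models. Its iterates therefore satisfy
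\begin{equation}\label{eq:descent}
f(z^{k+1})^2+\frac{R_p}{(p+1)!}\norm{z^{k+1}-z^k}_2^{p+1}\le f(z^k)^2 .
\end{equation}
The nonconvex rates in \cite{NN} concern stationarity and convergence to a stationary value. The experiments there, on real nonlinear systems, show more: the method reaches the global optimum, and it works better on the min-max formulation than on least squares. This raises the question of when a higher-order method provably finds a global solution, and at what cost.

For one block and random coefficients, a zero can be approximated in polynomial average time \cite{BP,La17,La20}. After a Gaussian perturbation of size $\sigma$, the cost in \cite{BC} is polynomial in $1/\sigma$. For many blocks, the homotopy methods of \cite{MS,HSW} compute all isolated zeros, and there may be exponentially many. The cost of following one path has been bounded in terms of condition numbers \cite{Ma}. For quantum SAT, Laumann et al.\ \cite{LLMSS} proved that a system of distinct representatives guarantees a product solution, and efficient algorithms are known in special cases \cite{ABGS}. Aldi, Gharibian and Rudolph \cite{AGR} introduced the class MHS of total search problems that reduce to approximately solving multihomogeneous systems. They proved that this quantum problem is MHS-complete and presented this as evidence of hardness. \textit{To our knowledge, no polynomial worst-case bound has been published for reaching a small residual in \eqref{eq:pb} with an unrestricted number of blocks.} We prove such a bound.

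\medskip
\noindent\textbf{Contributions.} Our only structural assumption is Hall's condition on the degrees (Assumption \ref{ass}). Under it, every local minimizer of \eqref{eq:pb} is a zero of $F$, while the same statement for least squares is false. However, for any fixed $p$ and $R_p$, a method satisfying \eqref{eq:descent} may need $2^{n-1}$ iterations to reduce $f$ by a constant factor.

We then give an \textit{Ordered Continuation Higher-Order} algorithm, called OCHO, which does not insist on descent. It is randomized, and it finds a point with $f\le\epsilon$ in expected time polynomial in the input length, $n$, the degrees and $\log(1/\epsilon)$. The bound holds for every input, including singular systems and systems with infinitely many zeros. The algorithm imposes the equations one at a time and follows a single path by Taylor steps of high order. Two choices keep the number of steps small. The path is selected through a random perfect matching, so its expected cost is governed by ratios of permanents. The order of the equations is selected by Alexandrov's inequality, so these ratios are bounded by a constant. Table \ref{tab} lists the results.

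Several ingredients are borrowed. Start equations that are products of linear factors come from \cite{MS}, and their use one equation at a time from \cite{HSW}. Carrying a uniformly random zero along a homotopy is an idea of \cite{BP}. Averaging the distance to critical values goes back to the univariate analyses in \cite{Sm,KMS}, and step sizes based on nearby singularities are used in \cite{TVV}. The new elements are the ordering rule and its combination with random matchings into a worst-case bound.

The results use complex variables and do not apply to real zeros. In the worst case we bound the residual; the distance to a zero is bounded for randomly perturbed inputs. The polynomials in our bounds have high degree, and we make no claim of practical efficiency.

\begin{table}[h]
\centering
\caption{Results for problem \eqref{eq:pb} under Hall's condition.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
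\hline
local minimizers & all of them are zeros of $F$ & Theorem \ref{th:land}\\ \hline
descent \eqref{eq:descent}, fixed $p$ and $R_p$ & $2^{n-1}$ iterations in the worst case & Theorem \ref{th:lower}\\ \hline
OCHO, every input & $f\le\epsilon$ in expected polynomial time & Theorem \ref{th:main}\\ \hline
OCHO, perturbed square input & $\epsilon$-close to a zero with high probability & Corollary \ref{cor:smooth}\\ \hline
\end{tabular}
\end{table}

\section{Notations and preliminaries}

We write $\norm{\cdot}_2$ for the Euclidean norm, and $\norm{\cdot}$ for the maximum norm and the operator norms it induces. The Riemann sphere is $\PP^1$. The permanent of a square matrix $A$ is $\per A$, and the empty matrix has permanent $1$. We use the following known results.

\medskip
\noindent\textit{Alexandrov's inequality} (see \cite{vL}). Fix all but two rows of a nonnegative square matrix, and let $q(u,v)$ be its permanent when the remaining rows are $u$ and $v$. Then $q$ is a symmetric bilinear form, and
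\begin{equation}\label{eq:alex}
q(u,v)^2\ge q(u,u)\,q(v,v)\qquad\text{for all } u\ge0 \text{ and all real } v.
\end{equation}

\noindent\textit{Approximation of permanents} \cite{JSV}. A randomized algorithm estimates the permanent of a nonnegative integer matrix within a factor $e^{\pm\theta}$, with probability at least $1-\delta$, in time polynomial in the size of the matrix, $1/\theta$ and $\log(1/\delta)$.

\medskip
\noindent\textit{Schottky's theorem}, in the form of \cite{Ah}. If $\varphi$ is holomorphic in the unit disc and omits the values $0$ and $1$, then
\begin{equation}\label{eq:schottky}
|\varphi(t)|\le e^{21}\max(1,|\varphi(0)|)^3\qquad\text{for }|t|\le1/2 .
\end{equation}

\noindent\textit{Curves in $(\PP^1)^\ell$} (see \cite{GH}). A polynomial of degree at most $a_j$ in $x_j$ defines a form of multidegree $a$ on $(\PP^1)^\ell$. Suppose that $\ell-1$ forms, whose multidegrees are the rows of a matrix $A'$, meet transversally. Their zero set is a smooth compact curve, possibly disconnected. For a component $C_0$ of genus $g$, let $\delta_j\ge0$ be the degree of $x_j:C_0\to\PP^1$. By B\'ezout's theorem, the sum of $\delta_j$ over all components is the permanent of $A'$ without column $j$. A form of multidegree $a$ that does not vanish identically on $C_0$ has $\sum_ja_j\delta_j$ zeros on it. If $\Theta:C_0\to\PP^1$ is holomorphic and nonconstant, with ramification indices $e_q$, then the Riemann--Hurwitz and adjunction formulas give
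\begin{equation}\label{eq:RH}
\sum_{q\in C_0}(e_q-1)=2\deg\Theta+2g-2\le2\deg\Theta+\sum_{l,j}A'_{lj}\delta_j .
\end{equation}

\section{Higher-order algorithms for multihomogeneous systems}

\begin{assumption}\label{ass}
The data of problem \eqref{eq:pb} satisfy the following conditions.
\begin{enumerate}
\item (Hall's condition) For every $I\subseteq\{1,\dots,m\}$, we have $|I|\le\sum_b n_b$, where the sum is over the blocks $b$ such that $d_{ib}>0$ for some $i\in I$.
\item Each $F_i$ is given by a list of monomials with coefficients in $\mathbb{Q}(\mathrm{i})$, and is scaled so that the moduli of its coefficients sum to at most $1$.
\end{enumerate}
\end{assumption}

By Hall's theorem, Assumption \ref{ass}.1 says that each equation can be assigned to a block in which it has positive degree, with at most $n_b$ equations assigned to block $b$. If it fails, some set of equations outnumbers the dimension of its blocks, and a generic system has no zero.

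\begin{example}[Quantum SAT]\label{ex:qsat}
Let $F_i(z)=\langle\psi_i,\bigotimes_{b\in B_i}z_b\rangle$, where $B_i$ is a set of blocks and $\psi_i\neq0$. Then $\sum_i|F_i(z)|^2/\norm{\psi_i}_2^2$ is the energy of the product state $z_1\otimes\dots\otimes z_r$ for the sum of the projectors onto the $\psi_i$. For qubits ($n_b=1$), Assumption \ref{ass}.1 says that the sets $B_i$ have a system of distinct representatives.
\end{example}

\begin{example}[Classical SAT]
Let $z_b=(u_b,v_b)$, and represent the two literals of the $b$th Boolean variable by $u_b$ and $v_b$. Represent a clause of a 3-CNF formula by the product of its literals. A satisfying assignment gives a zero of this system. Conversely, if $f(z)<2^{-3/2}$, then making the literal of smaller modulus true in each block satisfies the formula. So the problem becomes NP-hard if Hall's condition is replaced by the promise that a zero exists.
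\end{example}

\subsection{Local minima and descent methods}

\begin{theorem}\label{th:land}
Under Assumption \ref{ass}.1, every local minimizer of $f$ on $X$ is a zero of $F$.
\end{theorem}

\begin{proof}
Let $f(z)=\eta>0$ and $I=\{i:|F_i(z)|=\eta\}$. By Hall's condition, we can choose for each $i\in I$ a block $b(i)$ with $d_{i,b(i)}>0$ and a unit vector $\zeta_i\perp z_{b(i)}$ in that block, so that vectors in the same block are orthogonal. For $x\in\C^I$, put $\Phi_i(x)=F_i(z+\sum_{l\in I}x_l\zeta_l)$. Let $z(x)\in X$ be obtained by normalizing the blocks of $z+\sum_lx_l\zeta_l$. Homogeneity gives
\[
|F_i(z(x))|\le|\Phi_i(x)|\,(1+|x_i|^2)^{-1/2},\qquad i\in I .
\]
The equations $\Phi_i(x)=\lambda\Phi_i(0)$, $i\in I$, have $|I|+1$ unknowns $(x,\lambda)$. Their solution set therefore contains a nonconstant holomorphic disc through $(0,1)$. On this disc $\lambda$ is constant or open. Hence there are solutions $(x,\lambda)\ne(0,1)$ with $|\lambda|\le1$ arbitrarily close to $(0,1)$. They have $x\ne0$, since $x=0$ forces $\lambda=1$.

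At such a point $z(x)$, close enough to $z$, all residuals are at most $\eta$, and fewer than $|I|$ of them equal $\eta$. Repeating the argument at most $m$ times gives points arbitrarily close to $z$ where $f<\eta$.
\end{proof}

\begin{remark}
Theorem \ref{th:land} fails for least squares. Take two blocks $(u_b,v_b)$ and $F=(u_1u_2,\ v_1/2)$. On $X$ we have $|F_1|^2+|F_2|^2=\frac14+|u_1|^2(|u_2|^2-\frac14)$. Every point with $u_1=0$ and $|u_2|>1/2$ is thus a local minimizer of value $1/4$.
\end{remark}

The absence of spurious minima does not make descent efficient.

\begin{theorem}\label{th:lower}
For every $p\ge1$ and $R_p>0$ there is $\eta>0$ with the following property. For every $n$, there are a system of $n$ equations of total degree at most $7$ in $n$ blocks with $n_b=1$, satisfying Assumption \ref{ass}, and a point $z^0$ with $f(z^0)=\eta$, such that every sequence in $X$ that starts at $z^0$ and satisfies \eqref{eq:descent} has $f(z^k)>\eta/5$ for all $k<2^{n-1}$.
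\end{theorem}

\begin{proof}
Write $z_b=(u_b,v_b)$ and $y_b=u_b/v_b\in\PP^1$. Define
\[
F_1=\eta v_1,\qquad F_{b+1}=\tfrac1{14}\big(12u_{b+1}u_b^3v_b^3-v_{b+1}(u_b^6+v_b^6)\big),\quad b=1:n-1 .
\]
Assigning equation $b$ to block $b$ verifies Hall's condition. Call block $b$ \textit{low} if $|y_b|\le1/4$, \textit{high} if $|y_b|\ge4$, and \textit{central} if $10/11\le|y_b|\le11/10$.

The equation $F_{b+1}=0$ means $y_{b+1}=(y_b^3+y_b^{-3})/12$. It gives $|y_{b+1}|>5$ if block $b$ is low or high, and $|y_{b+1}|<1/5$ if block $b$ is central. By compactness, there is an absolute constant $\eta_0\in(0,1)$ such that $|F_{b+1}|\le\eta_0$ forces block $b+1$ to be high in the first case and low in the second. There is also an absolute $\delta>0$ such that a block moving by steps of length at most $\delta$ cannot pass between low and high without being central at some iterate.

Choose a rational $\eta\in(0,\eta_0]$ with $\eta^2\le R_p\delta^{p+1}/(p+1)!$. Start from $z_1^0=(0,1)$ and $z_b^0=(1,0)$ for $b\ge2$, so that $f(z^0)=\eta$. By \eqref{eq:descent}, all iterates have $f\le\eta_0$ and all steps have length at most $\delta$.

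Call an interval of iteration indices a \textit{crossing} of block $b$ if that block is low at one end and high at the other. A crossing of block $b$ splits, at a central iterate, into two crossings of block $b+1$. If $f(z^k)\le\eta/5$, then $|v_1^k|\le1/5$, so $[0,k]$ is a crossing of block $1$. It splits into $2^{n-1}$ crossings of block $n$, each of positive length. Hence $k\ge2^{n-1}$.
\end{proof}

\subsection{The OCHO algorithm}\label{sec:alg}

Fix a rational $\epsilon\in(0,1)$, and put
\[
D=n+\sum_{i,b}n_bd_{ib},\qquad L=D+\lceil\log_2(1/\epsilon)\rceil .
\]
A \textit{moderate} number is one of the form $2^{\mathrm{poly}(L)}$, where the polynomial has nonnegative integer coefficients and does not depend on the input. The algorithm can compute such numbers.

\medskip
\noindent\textit{Reduction to scalar variables.} Introduce variables $x_1,\dots,x_n$, of which $n_b$ belong to block $b$. Let $z_b(x)$ be the coefficient vector of the polynomial $t\mapsto\prod_j(t-x_j)$, where the product is over the variables of that block. Put $\tilde F_i(x)=F_i(z(x))$, and put $A_{ij}=d_{ib}$ when $x_j$ belongs to block $b$.

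By Hall's condition, the $m$ rows of $A$ can be matched to distinct columns through positive entries. For each unmatched column $j$, append the equation $x_j=0$, and append the $j$th unit vector as a row of $A$. We obtain $n$ polynomials $\tilde F_i$ and an $n\times n$ matrix $A$ with
\[
\deg_{x_j}\tilde F_i\le A_{ij},\qquad\per A>0,\qquad\sum_{i,j}A_{ij}\le D .
\]
Landau's inequality gives $\norm{z_b(x)}_2\ge\prod_j\max(1,|x_j|)$, the product being over block $b$. It is therefore enough to find $x$ with
\begin{equation}\label{eq:goal}
|\tilde F_i(x)|\le\epsilon\prod_{j=1}^n\max(1,|x_j|)^{A_{ij}},\qquad i=1:n .
\end{equation}

\noindent\textit{Perturbation.} Let $\phi_{is}(x)=\prod_j(x_j-s)^{A_{ij}}$ for $s=0:n$, and let $\sigma=\epsilon/(2(n+1)^{D+2})$. Define
\begin{equation}\label{eq:P}
P_i=\tilde F_i+\sigma\sum_{s=0}^n\phi_{is}\Big(\xi_{is0}+\sum_{j:\,A_{ij}>0}\frac{\xi_{isj}}{x_j-s}\Big),
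\end{equation}
where the $\xi$'s are independent and uniform in the square of side $1$ centered at $0\in\C$. The $P_i$ are polynomials with the same degree bounds. Since $|x_j-s|\le(n+1)\max(1,|x_j|)$, every zero of $P$ satisfies \eqref{eq:goal} with $\epsilon/2$ in place of $\epsilon$.

We also draw $\omega=\frac12+\mathrm{i}u$, with $u$ uniform in $[-\frac12,\frac12]$. Let $\Gamma$ be the path from $0$ to $1$ formed by the segments $[0,\omega]$ and $[\omega,1]$. The binary digits of $\xi$ and $u$ are generated only when needed. Thus the analysis uses continuous random variables, while the algorithm reads polynomially many random bits.

\begin{definition}
A \textit{state} is a triple $(S,T,w)$. Here $S$ is a set of equations and $T$ a set of variables, with $|S|=|T|$ and $N:=\per A_{S,T}>0$. The vector $w$ fixes each variable outside $T$ at a value in $\{-1,\dots,-D\}$. A \textit{zero of the state} is a solution $x\in\C^T$ of the equations $P_l=0$, $l\in S$, with the other variables fixed by $w$.
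\end{definition}

For a state, $i,l\in S$ and $j\in T$, put
\[
\pi_{ij}=\per A_{S\setminus i,\,T\setminus j},\qquad N_{il}=\sum_{j\in T}A_{lj}\pi_{ij}.
\]
So $N_{il}$ is the permanent of $A_{S,T}$ with row $i$ replaced by row $l$, and $N_{ii}=N$. To the state and the equation $i$ we attach the homotopy
\begin{equation}\label{eq:H}
H_l=P_l\quad(l\in S\setminus i),\qquad H_i=(1-\tau)G+\tau P_i,\qquad G=\prod_{j\in T}\prod_{a=1}^{A_{ij}}(x_j+a).
\end{equation}
Each pair $(j,a)$ with $1\le a\le A_{ij}$ and $\pi_{ij}>0$ gives a \textit{child} state, obtained by removing $i$ and $j$ and fixing $x_j=-a$. A zero of the child, together with $x_j=-a$, solves $H(x,0)=0$. We call it a \textit{start point}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm OCHO}
\begin{enumerate}
\item Draw $\xi$ and $\omega$. Begin with the state $S=T=\{1,\dots,n\}$.
\item While $S\ne\emptyset$ do:
\begin{enumerate}
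\item Compute estimates $\hat\pi_{ij}$ of all $\pi_{ij}$ within a factor $e^{\pm1/(2n)}$, each with failure probability at most $1/(8n^3)$. Put $\hat N_{il}=\sum_{j\in T}A_{lj}\hat\pi_{ij}$.
\item Choose the first $i\in S$ that minimizes $\max_{l\in S}\hat N_{il}/\hat N_{ii}$. Record the state and $i$.
\item Draw $(j,a)$, with $j\in T$ and $1\le a\le A_{ij}$, with probability $\hat\pi_{ij}/\hat N_{ii}$. Pass to that child.
\end{enumerate}
\item Visit the recorded states in reverse order. For each one, follow the solution of \eqref{eq:H} along $\Gamma$ from the current start point, using the Taylor steps \eqref{eq:step}.
\item Refine the final point and return $z(x)$ if its normalization satisfies $f\le\epsilon$. Restart if the test fails, if an operation is undefined, or if steps 3--4 exceed the budgets fixed in Section \ref{sec:global}.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th:main}
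Let Assumption \ref{ass} hold. Then OCHO returns nonzero vectors $z_1,\dots,z_r$ over $\mathbb{Q}(\mathrm{i})$ whose normalizations satisfy $f\le\epsilon$. It uses Taylor models of an order $p$ that is polynomial in $L$, and takes $\mathcal{O}(np)$ Taylor steps in expectation. Its expected number of bit operations is polynomial in the input length, $D$ and $\log(1/\epsilon)$.
\end{theorem}

The next three subsections prove this theorem.

\subsection{Choosing the order of the equations}

When equation $i$ is removed, the other equations define a curve. The ratio $N_{il}/N$ compares the degrees of equations $l$ and $i$ on that curve. It can be exponentially large, as it is for $i=1$ and $l=n$ in the system of Theorem \ref{th:lower}. Some choice of $i$ always avoids this.

\begin{lemma}\label{lem:order}
Every nonempty state has an equation $i$ with $N_{il}\le2N$ for all $l\in S$. If the estimates in step 2(a) are accurate, the equation chosen in step 2(b) satisfies $N_{il}\le15N$ for all $l\in S$.
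\end{lemma}

\begin{proof}
Let $q$ be as in \eqref{eq:alex}. We first show that, for nonnegative vectors $a,b,c$,
\begin{equation}\label{eq:fenchel}
q(b,b)\,q(a,c)\le2\,q(a,b)\,q(b,c).
\end{equation}
This is the analogue for permanents of a classical inequality of Fenchel for mixed volumes (see \cite{Sch}). It is trivial if $q(b,b)=0$, so we may scale to $q(b,b)=1$. Put $a'=a-q(a,b)b$ and $c'=c-q(b,c)b$. By \eqref{eq:alex}, $-q$ is positive semidefinite on the $q$-orthogonal complement of $b$. Moreover, $-q(a',a')=q(a,b)^2-q(a,a)\le q(a,b)^2$, and similarly for $c'$. The Cauchy--Schwarz inequality gives $q(a',c')\le q(a,b)q(b,c)$. Since $q(a,c)=q(a',c')+q(a,b)q(b,c)$, we obtain \eqref{eq:fenchel}.

Now let $i\ne l$, and let $q$ be the permanent of $A_{S,T}$ as a function of rows $i$ and $l$. Taking for $a,b,c$ the rows $i,l,l'$ of $A_{S,T}$, we get
\[
N_{il}\,N_{ll'}\le2N\,N_{il'}\qquad\text{for every }l'\in S .
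\]
Write $i\prec l$ if $N_{il}>2N$. This relation is irreflexive because $N_{ii}=N$, and the last inequality shows that it is transitive. It therefore has a maximal element, which proves the first claim. Accurate estimates change each ratio $N_{il}/N$ by a factor of at most $e^{1/n}$. So the chosen equation has $N_{il}/N\le2e^{2/n}<15$.
\end{proof}

\subsection{Analysis of the Taylor steps}

Each homotopy \eqref{eq:H} has degree at most $D$ in $x$, and its coefficients are bounded by a moderate number. Its values and its Jacobian $\partial_xH$ can be evaluated to any precision in polynomial time. We call a solution of $H(x,\tau)=0$ \textit{$\mu$-regular} if $\norm{x}\le\mu$ and $\norm{\partial_xH(x,\tau)^{-1}}\le\mu$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:local}
For every moderate $\mu$ there is a moderate $\kappa\ge16\mu$ with the following properties. Let $(x_0,\tau_0)$ be a $\mu$-regular solution with $|\tau_0|\le1$, and let $\mathcal{B}=\{x:\norm{x-x_0}\le1/\kappa\}$.
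\begin{enumerate}
\item[(a)] For $|\tau-\tau_0|\le\kappa^{-2}$ there is a unique solution $x(\tau)\in\mathcal{B}$. It is $2\mu$-regular and holomorphic in $\tau$.
\item[(b)] For $x\in\mathcal{B}$ we have $\norm{x-x_0}\le2\mu\norm{H(x,\tau_0)}$.
\item[(c)] Given a point within $\kappa^{-2}$ of $x_0$, the Taylor coefficients of $x(\tau)$ at $\tau_0$ of orders $0,\dots,K$ can be computed with error $2^{-K}$, in time polynomial in $K$, $L$ and the input length.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:regular}
There are a moderate $\mu$ and an event $\mathcal{E}$, depending only on $(\xi,\omega)$ and of probability at least $7/8$, on which the following hold for all states and all $i\in S$.
\begin{enumerate}
\item[(a)] No zero of the state has a coordinate in $\{-1,\dots,-D\}$.
\item[(b)] Every start point continues along the whole of $\Gamma$ through $\mu$-regular solutions of \eqref{eq:H}. The continuations of distinct start points are distinct at every $\tau\in\Gamma$.
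\end{enumerate}
\end{lemma}

The bound $\mu$ is exponentially large. It will affect the order and the precision of the steps only through $\log\mu$.

Fix this $\mu$ and the corresponding $\kappa$, and put $B=2^{31}\mu^3$. Let $M_1$ be a moderate bound for $\norm{H}$ on the set $\norm{x}\le4B$, $|\tau|\le2$. We use the order
\[
p=n+\log_2(4\mu M_1\kappa^2).
\]
Parametrize each of the two segments of $\Gamma$ affinely by $t\in[0,1]$, so that $\frac12\le|d\tau/dt|\le1$. Let $x(t)$ be the exact path, and let $c_\nu$ be its Taylor coefficients at the current parameter $t_k$. The algorithm computes $\tilde c_0,\dots,\tilde c_p$ with $\norm{\tilde c_\nu-c_\nu}\le4^{-p}$ and sets
\begin{equation}\label{eq:step}
\begin{gathered}
h_k=\max\big\{h\in\{\tfrac12,\tfrac14,\dots\}:\ \norm{\tilde c_\nu}(4h)^\nu\le2B\ \text{ for }\nu=1:p\big\},\\
t_{k+1}=\min(1,t_k+h_k),\qquad x^{k+1}=\sum_{\nu=0}^p\tilde c_\nu(t_{k+1}-t_k)^\nu .
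\end{gathered}
\end{equation}
The point $x^{k+1}$ is then rounded, with error at most $\kappa^{-2}/4$.

\begin{lemma}\label{lem:step}
Suppose that $\mathcal{E}$ holds and $\norm{x^k-x(t_k)}\le\kappa^{-2}$. Then step \eqref{eq:step} takes polynomial time, and $\norm{x^{k+1}-x(t_{k+1})}\le\kappa^{-2}$. If the solution extends holomorphically, with norm at most $B$, to a disc $|\tau-\tau(t_k)|<\rho$ with $\rho\le1$, then $h_k\ge\rho/8$.
\end{lemma}

\begin{proof}
Under the last hypothesis, Cauchy's estimates give $\norm{c_\nu}\rho^\nu\le B$. So every $h\le\rho/4$ passes the test in \eqref{eq:step}, and $h_k\ge\rho/8$. By Lemma \ref{lem:local}(a), this always applies with $\rho=\kappa^{-2}$. Together with Lemma \ref{lem:local}(c), this gives the time bound.

Let $\mathcal{T}(\theta)=\sum_{\nu\le p}c_\nu\theta^\nu$. The test implies $\norm{c_\nu}(4h_k)^\nu\le3B$ for $\nu=1:p$. Hence $\norm{\mathcal{T}(\theta)}\le\mu+3B\le4B$ for complex $|\theta|\le2h_k$. On this disc, the function $H(\mathcal{T}(\theta),\tau(t_k+\theta))$ is bounded by $M_1$, and it vanishes to order $p+1$ at $0$. By the Schwarz lemma,
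\[
\norm{H(\mathcal{T}(\theta),\tau(t_k+\theta))}\le2^{-p-1}M_1\qquad\text{for }|\theta|\le h_k .
\]
The error $\norm{\mathcal{T}(\theta)-x(t_k+\theta)}$ is continuous for $\theta\in[0,t_{k+1}-t_k]$ and vanishes at $0$. Whenever it is at most $1/\kappa$, Lemma \ref{lem:local}(b) bounds it by $2^{-p}\mu M_1\le\kappa^{-2}/4$. So the latter bound holds on the whole interval. The errors in the coefficients add at most $2\cdot4^{-p}\le\kappa^{-2}/4$, and rounding adds at most $\kappa^{-2}/4$.
\end{proof}

\subsection{Global complexity analysis}\label{sec:global}

Imagine that the estimates for all square submatrices of $A$ are drawn independently in advance. Replace each inaccurate estimate by the exact permanent, and call the resulting run \textit{ideal}. A run reads at most $n^3$ estimates, and it selects each one before reading it. So the actual and ideal runs agree with probability at least $7/8$. We analyze the ideal run without budgets, conditionally on its table of estimates. The recorded states are then independent of $(\xi,\omega)$.

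\begin{lemma}\label{lem:spread}
Fix $(\xi,\omega)\in\mathcal{E}$, and condition on the ideal run reaching a nonempty state $(S,T,w)$. For each $\tau\in\Gamma$, the exact path followed for that state passes at $\tau$ through any given point with probability at most $e^{|S|/n}/N\le e/N$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. The empty state has one zero and $N=1$. A pair $(j,a)$ is drawn with probability at most $e^{1/n}\pi_{ij}/N$. By induction, the child then produces any given zero with probability at most $e^{(|S|-1)/n}/\pi_{ij}$. By Lemma \ref{lem:regular}(a), a start point determines its pair $(j,a)$. Hence each start point has probability at most $e^{|S|/n}/N$. Lemma \ref{lem:regular}(b) transfers this bound to every $\tau\in\Gamma$.
\end{proof}

We next count the points that can force a short step. Fix a state and the equation $i$ chosen for it. The space $(\PP^1)^T$ is covered by the $n+1$ charts
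\begin{equation}\label{eq:chart}
y_j=1/(x_j-s),\quad j\in T,\qquad s=0:n .
\end{equation}
Indeed, each $x_j$ is at distance less than $1/2$ from at most one integer, so every point has $\norm{y}\le2$ in some chart. In chart $s$, the function $P_l/\phi_{ls}$ is a polynomial in $y$ that contains the independent additive constant $\sigma\xi_{ls0}$.

Sard's theorem now gives two facts, almost surely. First, the equations $P_l=0$, $l\in S\setminus i$, meet transversally in a smooth compact curve $C\subset(\PP^1)^T$. (If $|S|=1$, then $C=\PP^1$.) Second, the $|S|$ equations of the state have no common solution on any hyperplane $x_j=-a$. So $G$ and $P_i$ have no common zero on $C$, and
\[
\Theta=G/(G-P_i):\ C\to\PP^1
\]
is holomorphic. Its degrees on the components of $C$ sum to $N_{ii}=N$. The solutions of $H(x,\tau)=0$ are the points of $C\cap\C^T$ with $\Theta(x)=\tau$. Regular solutions lie on $C'$, the union of the components on which $\Theta$ is not constant.

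Call $q\in C'$ \textit{exceptional} if $\Theta$ is ramified at $q$, or if a coordinate that is nonconstant on the component of $q$ takes one of the values $0,1,\infty$ at $q$. Let $E$ be the set of exceptional points. It does not depend on $\omega$. For $x\in C'\setminus E$ with $\Theta(x)$ finite, let $R(x)$ be the radius of the largest disc about $\Theta(x)$ to which the local inverse of $\Theta$ at $x$ extends with values in $C'\setminus E$. Put $R=0$ on $E$.

\begin{lemma}\label{lem:count}
We have $\sum_{q\in E}e_q\le105\,nN$. Moreover, for $\tau\in\C\setminus\Theta(E)$ and $d>0$,
\begin{equation}\label{eq:charge}
\sum_{x\in C':\,\Theta(x)=\tau}\frac{\mathbf{1}\{R(x)\le d\}}{R(x)}\le\sum_{q\in E}e_q\,\frac{\mathbf{1}\{|\tau-\Theta(q)|\le d\}}{|\tau-\Theta(q)|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{l\in S}N_{il}$, so that $\Sigma\le15nN$ by Lemma \ref{lem:order}. Summing \eqref{eq:RH} over the components of $C'$ gives
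\[
\sum_{q\in C'}(e_q-1)\le2N+\sum_{l\in S\setminus i}N_{il}\le2\Sigma .
\]
The coordinate $x_j$ has total degree $\pi_{ij}$ on $C$. Every column of $A_{S,T}$ has a positive entry, so $\sum_j\pi_{ij}\le\Sigma$. Hence $|E|\le2\Sigma+3\Sigma$, and $\sum_{q\in E}e_q\le7\Sigma\le105nN$.

Suppose that $\Theta(x)=\tau$ and $R(x)\le d$. Since $\Theta$ is a finite branched covering on $C'$, every radius of the maximal disc lifts, starting from $x$, up to and including its endpoint. Some lift ends at a point $q\in E$, since otherwise the inverse would extend to a larger disc and still avoid $E$. Assign $x$ to such a $q$, and note that $R(x)=|\tau-\Theta(q)|$. The segment from $\Theta(q)$ to $\tau$ has at most $e_q$ lifts that start at $q$ and avoid $E$ afterwards. So at most $e_q$ points are assigned to $q$, which proves \eqref{eq:charge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
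On $\mathcal{E}$, Lemma \ref{lem:step} shows by induction that the ideal run stays within $\kappa^{-2}$ of the exact paths in all $n$ states. We bound its expected number of steps.

Fix a recorded state and consider the segment $\tau=t\omega$. Along the exact path, put
\[
\rho(t)=\max\Big(\kappa^{-2},\ \tfrac12\min\big(R(x(t)),\,|\tau|/2\big)\Big).
\]
On the disc of radius $R(x(t))$, each coordinate of the solution is constant or omits $0,1,\infty$. By \eqref{eq:schottky}, the solution has norm at most $e^{21}\mu^3\le B$ on the disc of half that radius. Lemmas \ref{lem:local}(a) and \ref{lem:step} therefore give $h_k\ge\rho(t_k)/8$.

Moving the center of a disc by $d$ leaves room for a disc whose radius is smaller by $d$. Thus $\rho$ is $1$-Lipschitz. Each step except the last consequently contributes at least $1/16$ to $\int_0^1dt/\rho(t)$. The number of steps on the segment is at most
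\[
1+16\int_0^1\min\Big(\kappa^2,\frac4{|\tau|}\Big)dt+32\int_0^1\frac{\mathbf{1}\{R(x(t))\le|\tau|/2\}}{R(x(t))}\,dt .
\]
Since $|\tau|\ge t/2$, the first integral is $\mathcal{O}(\log\kappa)$. By Lemmas \ref{lem:spread} and \ref{lem:count}, the expectation of the second integral, for fixed $(\xi,\omega)\in\mathcal{E}$, is at most
\begin{equation}\label{eq:avg}
\frac eN\sum_{q\in E}e_q\int_0^1\frac{\mathbf{1}\{|t\omega-\Theta(q)|\le|t\omega|/2\}}{|t\omega-\Theta(q)|}\,dt .
\end{equation}
This expression is nonnegative, so we may average it over all $\omega$.

The map $(t,u)\mapsto\tau=t(\frac12+\mathrm{i}u)$ is injective for $t>0$ and has Jacobian $t/2\ge|\tau|/2$. Let $c\in\C\setminus\{0\}$. The condition $|\tau-c|\le|\tau|/2$ implies $|\tau|\ge2|c|/3$ and $|\tau-c|\le|c|$. So, for $\Theta(q)=c$, the average of the integral in \eqref{eq:avg} is at most
\[
\frac3{|c|}\int_{|\tau-c|\le|c|}\frac{d\,\mathrm{area}(\tau)}{|\tau-c|}=6\pi .
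\]
Points with $\Theta(q)\in\{0,\infty\}$ contribute nothing. By Lemma \ref{lem:count}, the average of \eqref{eq:avg} is $\mathcal{O}(n)$. The segment $[\omega,1]$ is treated in the same way, with $1-\tau$ in place of $\tau$. Summing over the $n$ states, and using $p\ge n+\log_2\kappa$, we obtain
\[
\E\big[\mathbf{1}_{\mathcal{E}}\cdot(\text{number of Taylor steps})\big]\le C_1np
\]
for an absolute constant $C_1$.

On $\mathcal{E}$, the last path ends at a $\mu$-regular zero of $P$, which satisfies \eqref{eq:goal} with $\epsilon/2$. Near this zero, the functions $|\tilde F_i(x)|/\prod_j\max(1,|x_j|)^{A_{ij}}$ have a moderate Lipschitz constant. So Lemma \ref{lem:local}(c) yields, in polynomial time, a point over $\mathbb{Q}(\mathrm{i})$ that satisfies \eqref{eq:goal}.

We give steps 3--4 a budget of $4C_1np$ Taylor steps, and a polynomial time budget that suffices for this many steps and the refinement on $\mathcal{E}$. A run can fail only if it differs from the ideal run, if $\mathcal{E}$ fails, or if $\mathcal{E}$ holds and the ideal run exceeds the step budget. These events have probabilities at most $1/8$, $1/8$ and $1/4$, the last by Markov's inequality. Hence the expected number of runs is at most $2$.

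Step 2 takes expected polynomial time by \cite{JSV}. The final test is $|F_i(z)|^2\le\epsilon^2\prod_b\norm{z_b}_2^{2d_{ib}}$ for $i=1:m$. It is performed exactly in rational arithmetic, so the output is always correct.
\end{proof}

\section{Applications}

\begin{corollary}\label{cor:qsat}
Consider a quantum SAT instance as in Example \ref{ex:qsat}, with vectors $\psi_i$ given by their coordinates in $\mathbb{Q}(\mathrm{i})$. Suppose that each rank-one constraint can be assigned to a site on which it acts, so that a site of dimension $n_b+1$ receives at most $n_b$ constraints. Then a product state of energy at most $\epsilon$ can be found in expected time polynomial in the input length, $n$ and $\log(1/\epsilon)$.
\end{corollary}

\begin{proof}
The assignment gives Assumption \ref{ass}.1, and $D\le n+mn$. Rescale the $\psi_i$ by rational factors so that Assumption \ref{ass}.2 holds. Then apply Theorem \ref{th:main} with accuracy $\epsilon\min_i\norm{\psi_i}_2^2/m$.
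\end{proof}

The class MHS of \cite{AGR} is defined by reductions to solving multihomogeneous systems with positive B\'ezout number, with bounded degrees and block sizes, to a residual that is at least inverse exponential. A positive B\'ezout number implies Hall's condition. By Theorem \ref{th:main}, every problem in this class therefore has a zero-error algorithm with polynomial expected running time.

For random inputs, a small residual also locates a zero. This gives a high-probability solution of Smale's 17th problem for every square multihomogeneous format satisfying Hall's condition, with logarithmic dependence on the size of the perturbation.

\begin{corollary}\label{cor:smooth}
Let $m=n$, let Assumption \ref{ass}.1 hold, and let $\sigma_0,\delta,\epsilon\in(0,1)$. Suppose that the coefficients of all monomials of the prescribed multidegrees are independent, have modulus at most $1$, and have densities at most $\sigma_0^{-2}$. Given access to their binary digits, one can compute a point which, after normalization, is within $\epsilon$ of a zero of $F$ in $X$ with probability at least $1-\delta$. The expected time is polynomial in the number of coefficients, $D$ and $\log(1/(\sigma_0\delta\epsilon))$.
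\end{corollary}

\begin{proof}
In each block, scale a coordinate of largest modulus to $1$. This covers the product of projective spaces by at most $2^n$ unit polydiscs. In each of them, the system is a polynomial map $Q:\C^n\to\C^n$. By Hall's condition, we can number the variables so that $Q_l$ has independent random coefficients at $1$ and at $y_l$.

Apply Lemma \ref{lem:small} of the Appendix, with $W=\emptyset$ and no dependence on $t$. It gives $\eta>0$, with $\log(1/\eta)$ polynomially bounded, such that with probability at least $1-\delta$, in all the polydiscs,
\[
\norm{Q(y)}\le\eta\quad\Longrightarrow\quad|\det Q'(y)|>\eta .
\]
At such a point, Cramer's rule gives $\norm{Q'(y)^{-1}}\le\mu'$ with $\log\mu'$ polynomially bounded. Choose $\rho\le\epsilon/(2n)$, with $\log(1/\rho)$ polynomially bounded, so that $v\mapsto v-Q'(y)^{-1}Q(v)$ is a $\frac12$-contraction on the ball $\norm{v-y}\le\rho$. If $\norm{Q(y)}\le\min(\eta,\rho/(2\mu'))$, this map preserves the ball, and the ball contains a zero.

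To find such a point $y$, round the coefficients to polynomially many bits, rescale the equations, and apply Theorem \ref{th:main}. Passing from $X$ to a polydisc increases the residual by a factor of at most $(n+1)^D$, so polynomially many bits of accuracy suffice.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $M$ be a moderate bound for the first and second derivatives of $H$ in $(x,\tau)$ on the set $\norm{x}\le\mu+1$, $|\tau|\le2$. Put $\kappa=16\mu M$ and $J_0=\partial_xH(x_0,\tau_0)$. For $x\in\mathcal{B}$ and $|\tau-\tau_0|\le\kappa^{-2}$, we have
\[
\norm{\partial_xH(x,\tau)-J_0}\le\frac1{16\mu},\qquad\norm{H(x_0,\tau)}\le\frac M{\kappa^2}.
\]
Every matrix $J$ with $\norm{J-J_0}\le1/(16\mu)$ satisfies $\norm{J^{-1}}\le2\mu$. For such a $J$, the map $x\mapsto x-J^{-1}H(x,\tau)$ is a $\frac14$-contraction on $\mathcal{B}$, and it moves $x_0$ by at most $1/(8\kappa)$. It thus maps $\mathcal{B}$ into the concentric ball of radius $3/(8\kappa)$. With the implicit function theorem, this proves (a). Taking $J=J_0$ and $\tau=\tau_0$ gives $\frac34\norm{x-x_0}\le\mu\norm{H(x,\tau_0)}$, which proves (b).

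For (c), obtain a rational $J$ as above by evaluating the Jacobian at the given point. Iterating the contraction with rounding computes $x(\tau)$ to any prescribed number of bits in polynomial time. Let $\rho=\kappa^{-2}/2$, let $K'>K$, and let $\zeta=e^{2\pi\mathrm{i}/K'}$. The Taylor coefficient of order $\nu$ has norm at most $2\mu\kappa^{2\nu}$. For $\nu\le K$, it therefore differs from
\[
\frac1{K'}\sum_{l=1}^{K'}x(\tau_0+\rho\zeta^l)\,(\rho\zeta^l)^{-\nu}
\]
by at most $4\mu\kappa^{2\nu}2^{-K'}$. It suffices to take both $K'$ and the number of working bits of order $(K+1)\log\kappa$.
\end{proof}

The proof of Lemma \ref{lem:regular} uses the following estimate.

\begin{lemma}\label{lem:small}
Let $Q:\C^\ell\times[0,1]\to\C^\ell$ have components
\[
Q_l(y,t)=\bar Q_l(y,t)+\sigma_l(t)(\alpha_l+\beta_ly_l).
\]
Here $\bar Q$ and the $\sigma_l$ are deterministic, $\bar Q$ is polynomial in $y$, and $|\sigma_l(t)|\ge\sigma_0$ for some $\sigma_0\in(0,1]$. The $\alpha_l$ and $\beta_l$ are independent complex random variables with densities at most $1$. Suppose that $Q$ and $\Delta=\det\partial_yQ$ are always $M$-Lipschitz on $\{\norm{y}\le3\}\times[0,1]$, where $M\ge1$. Let $W\subset\C$ be finite and $\eta\in(0,1]$. Then the probability that some $(y,t)$ with $\norm{y}\le2$ satisfies
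\begin{equation}\label{eq:bad}
\norm{Q(y,t)}\le\eta\qquad\text{and}\qquad\min\big(|\Delta(y,t)|,\ \min_j\dist(y_j,W)\big)\le\eta
\end{equation}
is at most $(1+|W|)(C_2M/\sigma_0)^{4\ell}\eta^{1/2}$, where $C_2$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\eta'=2M\eta$. Let $Z$ be the set of $(y,t)$ with $\norm{y}\le3$ that satisfy \eqref{eq:bad} with $\eta'$ in place of $\eta$. If the event in the lemma occurs, the Lipschitz bounds give $\mathrm{vol}(Z)\ge(\pi\eta^2)^\ell\eta$.

Fix $(y,t)$. Conditionally on $\beta$, the probability that $\norm{Q(y,t)}\le\eta'$ is at most $(\pi\eta'^2/\sigma_0^2)^\ell$. The determinant $\Delta$ does not depend on $\alpha$. It is affine in $\beta_\ell$, with slope $\sigma_\ell(t)$ times the leading principal minor of order $\ell-1$. For every $c\in\C$, we have $\E|\beta_l+c|^{-3/2}\le1+4\pi<14$. Induction over the principal minors gives $\E|\Delta|^{-3/2}\le(14\sigma_0^{-3/2})^\ell$. By Markov's inequality and Fubini's theorem,
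\[
\E\,\mathrm{vol}(Z)\le\Big(\frac{\pi\eta'^2}{\sigma_0^2}\Big)^\ell(9\pi)^\ell\Big[(14\sigma_0^{-3/2})^\ell\eta'^{3/2}+\ell|W|\eta'^2\Big].
\]
Dividing by $(\pi\eta^2)^\ell\eta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Fix $\omega$. Let $\gamma\le1/2$ be the reciprocal of a moderate number. We first show that there is a moderate $\mu_\gamma$ such that, with probability at least $15/16$ over $\xi$, every solution $x\in\C^T$ of every homotopy \eqref{eq:H}, at every $\tau\in\Gamma$ with $|\tau|\ge\gamma$, satisfies
\begin{equation}\label{eq:good}
\norm{x}\le\mu_\gamma,\qquad|\det\partial_xH|\ge1/\mu_\gamma,\qquad|x_j+a|\ge1/\mu_\gamma\quad(j\in T,\ a=1:D).
\end{equation}

Fix a nonempty state, an equation $i$, and a chart \eqref{eq:chart}. Parametrize the arc $\{\tau\in\Gamma:|\tau|\ge\gamma\}$ by $[0,1]$ at constant speed. Put $Q_l=H_l/\phi_{ls}$. This is a polynomial in $y$, and $Q$ and $\Delta$ have a moderate Lipschitz constant $M$. Choose a perfect matching $l\mapsto j(l)$ through positive entries of $A_{S,T}$, and number the variables accordingly. Condition on all the $\xi$'s except $\xi_{ls0}$ and $\xi_{lsj(l)}$, $l\in S$. By \eqref{eq:P}, Lemma \ref{lem:small} applies with
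\[
\sigma_0=\sigma\gamma,\qquad W=\{0\}\cup\{-1/(a+s):a=1:D\}.
\]
There are at most $4^nD^nn(n+1)$ choices of state, equation and chart. For a suitable moderate $1/\eta$, the event \eqref{eq:bad} is thus excluded for all of them with probability at least $15/16$.

Now take a solution $x$, and a chart in which $\norm{y}\le2$. Since $|y_j|>\eta$, we have $|x_j|\le n+1/\eta$. Moreover,
\[
|x_j+a|=\frac{a+s}{|y_j|}\,\Big|y_j+\frac1{a+s}\Big|\ge\frac\eta2,\qquad
|\det\partial_xH|=|\Delta|\prod_{l\in S}|\phi_{ls}|\prod_{j\in T}|y_j|^2\ge2^{-D}\eta^{2n+1}.
\]
This proves \eqref{eq:good}. By Cramer's rule, these solutions are regular with a moderate constant.

Apply \eqref{eq:good} first with $\gamma=1/2$. At $\tau=1$, it covers the zeros of all states, which proves (a). At a start point, exactly one factor $x_j+a$ of $G$ vanishes. So $\partial_xH(x,0)$ is block triangular. Up to sign, its determinant is the product of the other factors of $G$ and the Jacobian determinant of the child. Its modulus is therefore at least $\mu_{1/2}^{-D-1}$. Hence all start points are $\mu'$-regular for a moderate $\mu'$.

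Let $\kappa'$ correspond to $\mu'$ in Lemma \ref{lem:local}. Every start point continues through $2\mu'$-regular solutions for $|\tau|\le\kappa'^{-2}$. Apply \eqref{eq:good} again, now with $\gamma=\kappa'^{-2}$, to cover the rest of $\Gamma$. Let $\mathcal{E}$ be the intersection of the two events, so that it has probability at least $7/8$. Let $\mu$ be a moderate bound for all the regularity constants obtained. Lemma \ref{lem:local}(a) extends each path by steps of a fixed length until it reaches $\tau=1$. By local uniqueness, two paths that meet at some $\tau$ coincide on all of $\Gamma$. This proves (b).
\end{proof}

\end{document}
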